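\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\epsilon}
\newcommand{\bE}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{An Efficient Approximation Scheme for\\
Budgeted Learning of Naive Bayes Classifiers}
\author{Claude}
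\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In budgeted learning, a learner buys individual feature values of labelled
examples until a budget runs out, and must then produce a classifier.
Approximation algorithms are known for the bandit abstraction of this problem,
which ends by selecting an arm. We treat the original problem of Lizotte,
Madani and Greiner, which ends with a naive Bayes classifier. For any fixed
numbers of classes and feature values, and arbitrary independent priors on the
features, we give a learner that runs in time $F(\eps)N^{O(1)}$ and has
expected loss within $\eps$ of the optimal fully adaptive learner. It respects
the budget exactly when costs are equal or small, and within a factor $1+\eps$
for arbitrary costs. The result extends to the bounded active classifiers of
Kapoor and Greiner, which may read only $L$ adaptively chosen features of a test
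example, with no restriction on $L$. When the number of classes is part of the
input, no such scheme exists unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

Budgeted learning grew out of a clinical study with a fixed grant, a pool of
diagnosed patients, and many tests that could be run on them.
\citet{lizotte2003} asked which test to run on which patient, at each step, so
that the resulting naive Bayes classifier is as accurate as possible.
\citet{kapoor2005} added a second budget, on the tests that the classifier may
order for a new patient. The theory of the subject has developed around a
companion problem in which the learner only selects the best of several arms
\citep{madani2004}. This paper returns to the classification problem.

Consider $n$ features whose class-conditional distributions are unknown, with
known priors that are independent across features. At each step a policy $\pi$
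names a feature and a class, pays the cost of the feature, and sees its value on
a fresh example of that class. After spending at most $B$, it outputs a
classifier that reads at most $L$ features of a test example, chosen adaptively.
Taking $L=n$ gives an ordinary classifier. The benchmark is
\[
 \OPT=\inf_\pi\ \E[\text{loss of the classifier output by }\pi],
\]
where the expectation covers the priors, the training data and the test example.

An example shows how classification differs from selection. Take two equally
likely classes, unit costs, and $n=B$ binary features. In the first class,
feature $i$ equals a hidden fair bit. In the second class it equals the same
bit, unless it is a needle, in which case it equals the opposite bit. Each
feature is a needle with probability $1/n$. A learner can look for a needle by
buying both classes of $n/2$ features; using a needle when it finds one, its
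error tends to $e^{-1/2}/2$. It can instead buy the first class of every
feature, and predict the second class on any mismatch. This learner never finds
a needle, and each of its features is nearly worthless alone, yet its error
tends to $e^{-1}/2$. For $L=1$ the ranking is reversed. The worth of a feature
thus depends on the other features and on $L$.

Dynamic programming solves the problem in time exponential in $n$. Even
evaluating $\OPT$ exactly at $B=0$ is $\#$P-hard, since it includes the total
variation distance between product distributions \citep{bhattacharyya2023}.
For the selection problem, \citet{GM07} gave the first constant-factor
approximation. \citet{guha2026} recently obtained the factor $0.43$, and
$1-e^{-1}-o(1)$ in a non-vanishing regime, where this matches the gap of the
usual linear program. That paper also treats several selections and prediction
scores, but each arm is still scored on its own observations. We know of no
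earlier approximation guarantee for the classification problem, even with two
classes, binary features, unit costs and $L=n$.

We show that for fixed numbers of classes and feature values there is a
randomized learner with
\[
 \ALG\le\OPT+\eps
\]
and running time $F(\eps)N^{O(1)}$ on inputs of size $N$
(Theorem~\ref{thm:main}). It spends at most $B$ when all costs are equal, for
every $n$, $B$ and $L$. It also spends at most $B$ when no cost exceeds
$B/F(\eps)$, and at most $(1+\eps)B$ for arbitrary costs. The guarantee is
additive, and $F$ is computable but very large. The result concerns
approximability; we do not propose the learner for practical use.

The main tool is a linear program indexed by a tree of constant size. We first
show that the risk of a trained model is nearly determined by a constant number
of random \emph{marks}, which features remove as their training ends
(Section~\ref{sec:summary}). We then modify the optimal policy so that no
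feature still in training is likely to remove a mark (Section~\ref{sec:quiet}).
Such a policy may revisit features in any order and react to all of its data.
Nevertheless, it is matched by a policy in which the inexpensive features are
trained independently, and communicate only by announcing the marks they remove
(Section~\ref{sec:plans}). Section~\ref{sec:scheme} assembles the scheme and
derives a two-sided test for stopping training. Section~\ref{sec:limits} shows
that the number of classes cannot be left unrestricted.

\subsection{Related work}

\paragraph{Budgeted learning.}
Biased Robin and single-feature lookahead \citep{lizotte2003,kapoor2005}, and
purchase rules adapted from bandit algorithms \citep{deng2013}, have been
compared experimentally. Guarantees for arms with separable payoffs come from
weakly coupled linear programs \citep{GM07,GM13,gupta2011,Ma18,guha2026}.
Our Lemma~\ref{lem:trunc} adapts an idea of \citet{guha2026}: cut a long local
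experiment short, and replace its continuation by randomness with the right
conditional law.

\paragraph{Approximation schemes for adaptive policies.}
Block-adaptive policies and Poisson approximation give schemes for stochastic
knapsack with extra capacity \citep{bhalgat2011,li2013} and for probing problems
\citep{fu2018,segev2021}. We use both ideas. In those problems an item is used
once, and the past is summarized by a small state. Here every feature carries
its own posterior and can be resumed later. Our sampled tree is a variant of the
trajectory trees of \citet{kearns1999}. \citet{brown2022} index a fluid
relaxation by the history of an exogenous signal; our signal is generated by the
policy itself.

\paragraph{Experiments and active classification.}
Hellinger transforms are a classical tool for comparing statistical experiments
\citep{lecam1986}. \citet{li2011} used approximation by short exponential sums
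in stochastic optimization. Smoothing a Bellman inequality by convolution, as in
Section~\ref{sec:summary}, is a method of \citet{krylov2000}. Active classifiers
were studied by \citet{greiner2002}. \citet{chen2015} and \citet{gan2021} analyze
greedy test selection when the model is known, so that there is no training
phase.

\section{Policies and experiments}
\label{sec:model}

There are $K\ge2$ classes with a known distribution $\mu$, and $n$ features with
values in $[q]$. Feature $i$ has an unknown table
$\theta_i=(\theta_{iy})_{y\in[K]}$ of distributions on $[q]$. The tables are
independent, and each has an arbitrary prior; the rows of one table may be
dependent. A purchase $(i,y)$ costs $c_i>0$ and returns a fresh sample from
$\theta_{iy}$. The test example has class $Y\sim\mu$ and conditionally
independent features $X_i\sim\theta_{iY}$. The classifier reads at most $L$ of
them, where $1\le L\le n$. It then takes one of finitely many actions, whose
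loss is a given function of $Y$ with values in $[0,1]$.

\paragraph{States and input.}
An \emph{experiment} $E$ is a family of $K$ distributions $E(\cdot\mid y)$ on a
finite set. The \emph{state} $u$ of feature $i$ is its table of observed counts.
It defines the experiment $E_u(z\mid y)=\E[\theta_{iy}(z)\mid u]$, which is the
law of the next purchase. As usual in this literature, the input lists the
single-feature state spaces: it contains the rational numbers $E_u(z\mid y)$ for
all states with at most $B/c_i$ purchases. For Dirichlet priors and fixed $K,q$,
the number of states is polynomial in $n$ and $B/\min_ic_i$. To \emph{simulate}
a purchase is to draw its outcome from $E_u$, at no cost.

The posterior after any history is a product over features. Hence the test
example has conditional law $\mu_y\prod_iE_{u_i}(x_i\mid y)$. For a list $\bE$
of experiments on $[q]$, let $R_L(\bE)$ be the least expected loss of a
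classifier that reads at most $L$ of them. Then $\OPT$ is the minimum of
$\E R_L(E_{u_1},\ldots,E_{u_n})$ over purchasing policies, where the $u_i$ are
the final states.

\paragraph{Conventions.}
Fix a rational $0<\eps<1/10$ and put $\beta=\eps^2/K$. A \emph{constant} is a
computable function of $\eps$, $K$ and $q$. \emph{Efficient} means in time a
constant times a polynomial in $N$ whose degree does not depend on $\eps$. The
notation $O(\cdot)$ in error bounds hides only absolute constants.

\subsection{Losing a few features}

\begin{lemma}[Deletion]\label{lem:delete}
Let $\bE$ be a list of experiments and $0\le\rho\le1$.
(a) If a random set $\cZ$ contains each feature with probability at most $\rho$,
then $\E R_L(\bE\setminus\cZ)\le R_L(\bE)+\sqrt{\rho\log K}$.
(b) If $(1-\rho)L'\le L\le L'$, then
$R_L(\bE)\le R_{L'}(\bE)+\sqrt{\rho\log K}$.
\end{lemma}
\begin{proof}
Take an optimal deterministic classifier. Let $i_t$ be the $t$th feature it
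reads, and $O_t$ the outcome. Let $P$ be the law of $(\cZ,Y,O)$, with $\cZ$
independent of the rest. Modify the classifier so that when $i_t\in\cZ$ it draws
$O_t$ from $P(\cdot\mid O_{<t})$ instead of reading the feature. Call the new
law $P'$. By the chain rule,
\[
 \KL(P\|P')=\sum_t\E\Big[\ind\{i_t\in\cZ\}
   \KL\big(P(O_t\mid Y,O_{<t})\,\|\,P(O_t\mid O_{<t})\big)\Big]
 \le\rho\,I(Y;O)\le\rho\log K.
\]
Pinsker's inequality gives (a). For (b), start from an optimal classifier for
$L'$, and replace the reads at a uniformly random set of $L'-L$ of its $L'$
steps.
\end{proof}

\subsection{Finitely many transforms suffice}

Let $\cC$ be the set of functions $g(a)=\inf_{\ell\in\Lambda}\langle\ell,a\rangle$
on $\mathbb R_+^K$, for nonempty $\Lambda\subseteq[0,1]^K$. The optimal risk of
any family of classifiers, as a function of unnormalized class weights $a$,
belongs to $\cC$. These functions are monotone, homogeneous of degree one, and
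$1$-Lipschitz in $\|\cdot\|_1$. Write $\circ$ for the coordinatewise product,
$\Delta$ for the probability simplex in $\mathbb R^K$, and
$a^s=\prod_ya_y^{s_y}$ with $0^0=1$. For $s\in\Delta$ define
\[
 (Eg)(a)=\sum_zg\big(a\circ E(z\mid\cdot)\big),\qquad
 M_s(E)=\sum_zE(z\mid\cdot)^s\in[0,1].
\]
Thus $Eg$ is the risk of observing $E$ and then facing $g$. The Hellinger
transform $M_s$ is multiplicative over conditionally independent experiments.
Let $s(y,y')\in\Delta$ put weight $1/2$ on each of two distinct classes.

\begin{lemma}\label{lem:dense}
There are a computable finite set $S$ of rational points of $\Delta$, containing
every $s(y,y')$, and a constant $C_0\ge1$, such that for all $g\in\cC$,
$a\in\Delta$ and experiments $E,E'$ on any finite sets,
\[
 |Eg(a)-E'g(a)|\le\eps+C_0\max_{s\in S}|M_s(E)-M_s(E')|.
\]
\end{lemma}
\begin{proof}
The functions $a\mapsto a^s$ with rational $s\in\Delta$ span a dense subspace of
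$C(\Delta)$. Otherwise a nonzero finite signed measure $\nu$ annihilates them
all. Choose a maximal set $V$ of classes such that the restriction $\nu_V$ of
$\nu$ to points with support exactly $V$ is nonzero. If $s$ has support $V$,
then $a^s$ vanishes unless the support of $a$ contains $V$. So
$\int a^s\,d\nu_V=0$ for rational $s$ with support $V$, and by continuity for
all such $s$. Fix $y_0\in V$. In the coordinates $\log(a_y/a_{y_0})$, this
integral is the Laplace transform of $a_{y_0}\nu_V$. It converges absolutely and
vanishes on an open set, so $\nu_V=0$, a contradiction.

The family $\cC$ is totally bounded on $\Delta$. Hence there are $S$ and $C_0$
such that every $g\in\cC$ is within $\eps/2$ on $\Delta$ of some
$\sum_{s\in S}\alpha_sa^s$ with $\sum_s|\alpha_s|\le C_0$. They can be found by
enumerating rational combinations for each member of a finite net, and checking
the error on a fine grid. By homogeneity the error at any $b\ge0$ is at most
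$\eps\|b\|_1/2$. Summing over $b=a\circ E(z\mid\cdot)$ shows that $Eg(a)$ is
within $\eps/2$ of $\sum_s\alpha_sa^sM_s(E)$, and the same holds for $E'$.
\end{proof}

\section{Summarizing a trained model}
\label{sec:summary}

For a classifier that reads every feature, Lemma~\ref{lem:dense} says that the
products $\prod_iM_s(E_i)$, $s\in S$, nearly determine the risk. We extend this
to every $L$, and then encode the products by marks. A reader interested only in
$L=n$ can take these products as the statistics, use the Bayes classifier, and
continue at Section~\ref{sec:marks}.

\subsection{Types of experiments}

Choose rational constants
\[
 \omega=\frac{\eps}{C_0K^2},\qquad \delta=\frac{\beta}{2^{|S|+1}},\qquad
 C\ge\frac{\log(1/\omega)}{\delta}.
\]
The \emph{pattern} of $E$ is $\{s\in S:1-M_s(E)>C/L\}$. Call $E$ \emph{weak} on
a set $V$ of classes if its pattern contains no $s(y,y')$ with $y,y'\in V$.
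For $g\in\cC$ let $\tilde g(a)=\E g(a\circ U)$, where the coordinates of $U$ are
independent with a fixed piecewise polynomial $C^3$ density $\varrho$ supported
on $[1-\eps,1+\eps]$. Smoothing preserves inequalities between functions,
commutes with every experiment, and changes $g(a)$ by at most $\eps\|a\|_1$.

\begin{lemma}\label{lem:types}
There are constants $t_0$ and $C_1$ such that, for every $L$, the experiments on
$[q]$ can be efficiently sorted into $t_0$ types with the following properties.
If $E$ and $E'$ have the same type, then:
\begin{enumerate}
\item[(i)] they have the same pattern, their entries differ by at most
$\eps\delta/q$, and $|M_s(E)-M_s(E')|\le\omega/(2L)$ for $s\in S$ outside the
pattern;
\item[(ii)] if they are weak on the support of $a$, then for all $g\in\cC$,
\[
 |E\tilde g(a)-E'\tilde g(a)|\le\frac{\eps}{L}\|a\|_1,\qquad
 |E\tilde g(a)-\tilde g(a)|\le\frac{C_1}{L}\|a\|_1.
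\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let the type record the pattern, the rounded entries, and the rounded
numbers $L(1-M_s(E))\in[0,C]$ for $s$ outside the pattern.

For (ii), let $\|a\|_1=1$ and let $V$ be its support. Let $\bar E$ be the average
of $E(\cdot\mid y)$ over $y\in V$. For $z\sim\bar E$ define the random vector
$x$ by $x_y=E(z\mid y)/\bar E(z)-1$, $y\in V$. It has mean zero and Euclidean
norm $|x|\le K$. By homogeneity, $E\tilde g(a)=\E\phi(x)$, where
$\phi(x)=\tilde g(a\circ(1+x))$. Since $E(z\mid y)\le K\bar E(z)$,
\[
 \E|x|^2\le4K\sum_{y,y'\in V}\sum_z
  \Big(\sqrt{E(z\mid y)}-\sqrt{E(z\mid y')}\Big)^2\le\frac{8K^3C}{L}.
\]
The function $\phi$ is $2$-Lipschitz. For $|x|\le1/2$, the formula
\[
 \phi(x)=\int g(a\circ w)\prod_{y\in V}
   \frac{\varrho(w_y/(1+x_y))}{1+x_y}\,dw
\]
bounds its first three derivatives by constants. Write
\[
 \phi(x)=\phi(0)+\langle\nabla\phi(0),x\rangle+|x|^2\psi(|x|,x/|x|).
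\]
Then $\psi$ is bounded and Lipschitz, with constants independent of $g$ and $a$.
This follows from Taylor's formula for $|x|\le1/2$, and from the Lipschitz bound
on $\phi$ for $|x|\ge1/4$. Now $E\tilde g(a)-\tilde g(a)=\E[|x|^2\psi]$, which
gives the second inequality. For the first, partition the domain of $\psi$ into
a constant number of cells on which $\psi$ varies by at most $\eps/(32K^3C)$.
For every $V$ on which $E$ is weak and every cell, let the type also record
$L\,\E[|x|^2;\,x\text{ in the cell}]\in[0,8K^3C]$ to a sufficiently fine constant
precision. All comparisons involve algebraic numbers of constant degree, so the
type is efficiently computable.
\end{proof}

\subsection{Product statistics}

We use two kinds of \emph{factors} $\chi(E)\in[0,1]$. For each type there is a
factor equal to $e^{-1/L}$ on that type and to one elsewhere. For each pattern
and each $s\in S$ there is a factor equal to $M_s(E)$ on that pattern and to one
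elsewhere. List them as $\chi_1,\ldots,\chi_r$. The \emph{statistics} of a list
$\bE$ are the $r$ products $\prod_i\chi_l(E_i)$.

\begin{proposition}\label{prop:summary}
There is a constant $\kappa>0$ such that $|R_L(\bE)-R_L(\bE')|\le8\eps$ whenever
the statistics of two lists, of any lengths, differ by at most $\kappa$.
Moreover, a classifier with at most $L$ reads and risk at most
$R_L(\bE)+O(\eps)$ can be computed efficiently.
\end{proposition}
\begin{proof}
Let $n_t,n'_t$ count the experiments of type $t$ in the two lists. The type
statistics give
\begin{equation}\label{eq:counts}
 |\min\{n_t,2L\}-\min\{n'_t,2L\}|\le e^2\kappa L.
\end{equation}
By symmetry it suffices to bound $R_L(\bE')$ from above. If $L<1/\delta$ and
$\kappa$ is small, the two minima are equal. Replacing each read of $\bE$ by an
unused experiment of the same type in $\bE'$ then changes the loss by at most
$\eps$, by Lemma~\ref{lem:types}(i). Assume now that $L\ge1/\delta$.

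\paragraph{A first batch.}
Call a pattern \emph{abundant} if $\sum_t\min\{n_t,n'_t\}\ge\delta L$, the sum
being over its types. Form batches $Q\subseteq\bE$ and $Q'\subseteq\bE'$ as
follows. For an abundant pattern, take $\lceil\delta L\rceil$ experiments from
each list, matched by type. For any other pattern, take all its experiments; by
\eqref{eq:counts} there are at most $2\delta L$ in each list when $\kappa$ is
small. Each batch has size at most $\beta L$, and we regard it as one product
experiment.

If $s$ lies in an abundant pattern, then $M_s(Q)$ and $M_s(Q')$ are at most
$e^{-\delta C}\le\omega$. For any other $s\in S$, Lemma~\ref{lem:types}(i) and
the pattern statistics give
$|M_s(Q)-M_s(Q')|\le\omega/2+2^{|S|}\kappa\le\omega$. By Lemma~\ref{lem:dense},
\begin{equation}\label{eq:batch}
 |Qg(\mu)-Q'g(\mu)|\le2\eps\qquad\text{for all }g\in\cC.
\end{equation}

\paragraph{The remaining reads.}
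Let $W\in\cC$ be the optimal risk with $L$ reads from $\bE\setminus Q$. Put the
experiments of each type in $\bE'\setminus Q'$ in a fixed order, followed by
uninformative padding. An \emph{ordered} classifier reads each type in this
order, at most $L$ experiments in all. Let $W'_j\in\cC$ be its optimal remaining
risk after $j_t$ reads of each type $t$, and put $W'=W'_0$. Call a pair of classes
\emph{separated} if $s(y,y')$ lies in an abundant pattern. We claim that
\begin{equation}\label{eq:ordered}
 W'(a)\le W(a)+4\eps\|a\|_1
 \quad\text{if the support of $a$ contains no separated pair.}
\end{equation}
All remaining experiments are weak on such a support. Follow an optimal decision
tree for $W(a)$. Suppose a node has weights $b$ and type counts $j$, and reads
$E$ of type $t$. Let $E'$ be the next experiment of that type in the ordered
list. Smoothing the Bellman inequality $W'_j\le E'W'_{j+e_t}$ and applying
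Lemma~\ref{lem:types}(ii) gives
\[
 \widetilde W'_j(b)\le E\widetilde W'_{j+e_t}(b)+\frac{\eps}{L}\|b\|_1,
\]
with $C_1$ in place of $\eps$ if $E'$ is padding. By \eqref{eq:counts}, padding
occurs at most $t_0e^2\kappa L$ times on a path. The mass $\|b\|_1$ of a node is
the sum of the masses of its children, so for small $\kappa$ the errors total at
most $2\eps\|a\|_1$. At a leaf, $W'_j$ is at most the risk of acting at once.
Removing the smoothing at the root and at the leaves costs $2\eps\|a\|_1$. This
proves \eqref{eq:ordered}.

For each outcome $z$ of $Q$, take $b=\mu\circ Q(z\mid\cdot)$ and set to zero the
smaller coordinate of every separated pair. As
$\min\{b_y,b_{y'}\}\le\sqrt{b_yb_{y'}}$, the mass removed over all $z$ is at
most $K^2\omega\le\eps$. Thus \eqref{eq:batch} and \eqref{eq:ordered} give
\begin{equation}\label{eq:compare}
 Q'W'(\mu)\le QW'(\mu)+2\eps\le QW(\mu)+7\eps\le R_L(\bE)+7\eps.
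\end{equation}
The left side is attained on $\bE'$ with $L+\lfloor\beta L\rfloor$ reads.
Lemma~\ref{lem:delete}(b) proves the first assertion.

\paragraph{Computation.}
If $L<1/\delta$, keep at most $L$ experiments of each type and search
exhaustively. Otherwise apply \eqref{eq:compare} with $\bE'=\bE$. Restrict the
ordered classifier to read bundles of $1+\lfloor\beta L/t_0\rfloor$ consecutive
experiments of one type. Allowing $\lfloor\beta L\rfloor$ further reads makes
this restriction harmless, since at most one bundle per type is partly used.
Only a constant number of bundles can be read. A dynamic program therefore needs
only the bundle counts, the current position in the batch or a bundle, and the
posterior rounded to within $\eps/L$ in $\|\cdot\|_1$. The risk of each
continuation is $1$-Lipschitz in the posterior, so rounding costs $O(\eps)$ in
total. To use at most $L$ reads, run the construction with
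$L-2\lfloor\beta L\rfloor$ in place of $L$, and apply Lemma~\ref{lem:delete}(b).
\end{proof}

\subsection{Marks}
\label{sec:marks}

Give each statistic $m_0=\lceil16r/(\eps\kappa^2)\rceil$ marks, for a total of
$d=rm_0$. Initially all marks are alive. A policy may \emph{close} a feature at
its current state $u$, after which it never buys that feature again. On closing,
each alive mark of statistic $l$ survives independently with probability
$\chi_l(E_u)$, rounded to a rational within $\kappa/(4n)$; otherwise the mark is
removed. The policy flips these coins itself and may react to them. Features that
are never closed are ignored by the classifier. Let $\Psi$ be the value of $R_L$
on the list of closed features, and $A$ the final alive set.

\begin{lemma}\label{lem:marks}
There is a function $f:2^{[d]}\to[0,1]$ such that $\E|f(A)-\Psi|\le9\eps$ for
every policy.
\end{lemma}
\begin{proof}
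Fix a statistic. Let $\Phi$ be the fraction of its marks now alive, and $\Pi$ the
product of its rounded factors so far. A closing with factor $\chi$ changes these
to $\Phi',\Pi'$, where conditionally on the past
\[
 \E(\Phi'-\Pi')^2=\chi^2(\Phi-\Pi)^2+\frac{\Phi\chi(1-\chi)}{m_0}
 \le(\Phi-\Pi)^2+\frac{\E[\Phi-\Phi']}{m_0}.
\]
At the end, $\E(\Phi-\Pi)^2\le1/m_0$. By Chebyshev's inequality, with probability
at least $1-\eps$ all $r$ fractions are within $\kappa/2$ of the exact statistics.
Define $f(A)$ as the value of $R_L$ on some list whose statistics are within
$\kappa/2$ of the fractions in $A$, or zero if there is none. Apply
Proposition~\ref{prop:summary}.
\end{proof}

We call $\E f(A)$ the \emph{score} of a policy. The function $f$ appears only in
the analysis.

\section{Short and quiet policies}
\label{sec:quiet}

Scale the costs so that $B=1$. In this section and the next, fix an integer
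$D\ge1$, on which constants may also depend. We use three further constants
\[
 \eta\ \gg\ \tau\ \gg\ c_*=c_*(D).
\]
Section~\ref{sec:plans} fixes $\eta<1/100$. Then $\tau\le\eta$ is taken small
enough in terms of $\eta$, and $c_*<1/D$ small enough in terms of $\tau$.
Assume that every feature is either \emph{cheap}, with $c_i\le c_*$, or
\emph{expensive}, with $c_i>1/D$. Section~\ref{sec:scheme} removes this
assumption. An optimal policy makes at most $D$ expensive purchases.

\subsection{Truncating cheap features}

Let $k_i=\lfloor\tau/(Kc_i)\rfloor$. A policy is \emph{short} if it buys each
cheap feature $i$ at most $k_i$ times in each class. It then spends at most
$\tau$ on that feature.

\begin{lemma}[Truncation]\label{lem:trunc}
Some short policy spends at most $1+\eps$, of which at most $1$ is on expensive
features, and has expected loss at most $\OPT+\eps$.
\end{lemma}
\begin{proof}
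Let $m=\lceil16K^2q/(\eps\tau)^2\rceil$, and follow an optimal policy $\pi$.
When its spending on a cheap feature $i$ first reaches $\tau/(4K)$, buy $m$ fresh
samples of that feature in each class. Then draw $\tilde\theta_i$ from the
posterior of $\theta_i$, and answer all later requests of $\pi$ for this feature
from $\tilde\theta_i$. This happens to at most $4K/\tau$ features. For small
$c_*$ the new policy is short and its extra cost is at most $\eps$.

Put $\tilde\theta_i=\theta_i$ for the other features. Each replacement exchanges
a table for a conditionally independent copy. So $\tilde\theta$ and the transcript
shown to $\pi$ have the joint law of the tables and transcript in an ordinary run
of $\pi$. The classifier of $\pi$ therefore has expected loss $\OPT$ on a test
example drawn from $\tilde\theta$. Using $\theta$ instead adds at most
$\sum_{i,y}\mu_y\E\TV(\theta_{iy},\tilde\theta_{iy})$. Given that feature $i$ is
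replaced, $\theta_{iy}$ is within expected distance $\frac12\sqrt{q/m}$ of the
empirical distribution of the $m$ fresh samples, and so is its copy. The added
loss is at most $(4K/\tau)\sqrt{q/m}\le\eps$.
\end{proof}

From now on all policies are short.

\subsection{Representatives of expensive features}

Put two expensive features in the same group if they have the same
$\lfloor1/c_i\rfloor$ and agree after two roundings. Round $c_i$ down to a
multiple of $\eps/D$. At every state, round the entries of $E_u$ and the survival
probabilities of the marks down to multiples of $\eps/(D(q+d))$. There is a
constant number of groups. Choose $D$ \emph{representatives} from each group, or
the whole group if it is smaller.

\begin{lemma}\label{lem:reps}
Suppose a policy spends at most $1$ on expensive features and closes all of them
at the end. It can be made to buy no expensive features other than
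representatives, at an increase of at most $3\eps$ in score and $\eps$ in
spending. For equal costs the spending does not increase.
\end{lemma}
\begin{proof}
When the policy first buys an expensive feature, assign it an unused
representative of its group, and use that representative from then on. Stop if an
outcome is impossible for the original feature. The at most $D$ purchases cost at
most $\eps$ more, and can be coupled to agree with probability $1-\eps$. The
assignment extends to a permutation that preserves groups and moves at most $2D$
features. The closing coins of corresponding features can then be coupled to agree
with probability $1-2\eps$.
\end{proof}

\subsection{Settling influential features}

For a cheap feature at state $u$ and an alive set $A$, let $J_A(u)$ be the
largest probability of removing a mark of $A$ by making further purchases of this
feature and then closing it. Backward induction computes $J_A(u)$. The state is
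\emph{quiet} for $A$ if $J_A(u)\le\eta$, and \emph{loud} otherwise. A quiet state
stays quiet when $A$ shrinks.

To \emph{settle} a loud feature, flip a coin. With probability $1-\beta$, buy all
$k_i$ samples in every class and close it. With probability $\beta$, follow a
continuation attaining $J_A(u)$. A settlement costs at most $\tau$ and removes a
mark with probability at least $\beta\eta$. Under any policy the expected number
of settlements is therefore at most $d/(\beta\eta)$. We \emph{abandon} a run,
buying nothing more, once it has made $\lfloor\eps/\tau\rfloor$ settlements. For
small $\tau$ this has probability at most $\eps$.

The \emph{opening phase} repeatedly settles the first open cheap feature that is
loud, until there is none. It is efficient and costs at most $\eps$. Unless it is
abandoned, it leaves an alive set $A_0$, with every open cheap feature unsampled
and quiet for $A_0$.

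An \emph{operation} is a procedure on one quiet cheap feature that makes some
purchases and leaves the feature closed or quiet. It costs at most $\tau$ and
removes a mark with probability at most $\eta$. A \emph{quiet policy} starts
after the opening phase and makes a bounded sequence of operations and at most $D$
purchases of representatives. It spends at most $1+3\eps$. When it stops, all
expensive features are closed.

\begin{proposition}\label{prop:quiet}
The opening phase can be followed, whenever it is not abandoned, by a quiet
policy so that the overall score is at most $\OPT+O(\eps)$.
\end{proposition}
\begin{proof}
Run the policy $\pi$ of Lemma~\ref{lem:trunc}. After each cheap purchase, settle
the feature if it has become loud; the two together form one operation. Whenever a
feature is settled, including in the opening phase, complete its array of $k_i$
samples per class by simulation if necessary. Answer later requests of $\pi$ from
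this array. When $\pi$ stops, close the remaining features one at a time, the
expensive ones last.

Ignore abandonment for the moment. Flip all settlement coins in advance, and let
$\cZ$ be the set of features whose coin shows the outcome of probability $\beta$.
The run of $\pi$ has its original law and is independent of $\cZ$. By
Lemma~\ref{lem:delete}(a), some classifier that depends on this run and on $\cZ$,
and reads no feature of $\cZ$, has expected loss at most $\OPT+2\eps$. All data on
features outside $\cZ$ are real, so simulation does not affect this loss. Since
$\Psi$ is the least conditional loss given everything the new policy knows,
$\E\Psi\le\OPT+2\eps$. Abandonment adds at most $\eps$ and limits the cost of
settlements to $\eps$. Apply Lemmas~\ref{lem:marks} and~\ref{lem:reps}.
\end{proof}

\section{Plans and their execution}
\label{sec:plans}

Fix an outcome of the opening phase that was not abandoned. Set
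\[
 \gamma=\frac{\eps}{2^{d+2}(d+D+1)},\qquad
 m_1=\Big\lceil\frac{\log(1/\gamma)}{\gamma}\Big\rceil,\qquad
 H=(d+D+1)(2^dm_1+1).
\]
Let $\cT$ be the following tree of height $H$. Each node $h$ has a label $A_h$,
and the root has label $A_0$. A node of depth $|h|<H$ has one child $(A,z)$, with
label $A$, for each $A\subseteq A_h$ and $z\in\{0,1,\ldots,q\}$.

\subsection{A relaxation on the tree}

A \emph{local strategy} tells an open cheap feature what to do as a path of $\cT$
is revealed. At each node it makes some purchases and may close, depending only on
the node, its own state and its own coins. A closing at $h$ is an
\emph{$A$-arrival}, for $A\subsetneq A_h$, if exactly the marks $A$ of $A_h$
survive its coins. Here a coin is flipped for every mark of $A_h$, alive or not.
Let $P_u(A\mid A_h)$ be the probability of this event at state $u$.

Local strategies are described by nonnegative flows. At node $h$ and state $u$,
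mass $b^h_{uy}$ buys class $y$, mass $s^h_u$ closes, and mass $o^h_u$ remains
open for the next node. With $h^-$ the parent of $h$,
\begin{equation}\label{eq:flow}
 \sum_yb^h_{uy}+s^h_u+o^h_u
 =o^{h^-}_u+\sum_{v+e_{yz}=u}b^h_{vy}E_v(z\mid y).
\end{equation}
At the root, $o^{h^-}_u$ is one for unsampled states and zero otherwise.
Purchases beyond $k_i$ per class are excluded. Every child receives the whole
open flow of its parent, since flows are probabilities for a prescribed path.
Normalizing the left side of \eqref{eq:flow} recovers the strategy. The
\emph{load} $a$ of a family of local strategies has coordinates
\[
 w_h=\sum_i\sum_{u\text{ of }i}\sum_yc_ib^h_{uy},\qquad
 x_{hA}=\sum_i\sum_{u\text{ of }i}s^h_uP_u(A\mid A_h),
\]
the expected spending and expected arrivals at each node. Let $\cP$ be the
polytope of loads. Let the constant $\Gamma\ge|\cT|$ bound its number of
coordinates for every $A_0$, and put $\zeta=\eps/(10\Gamma^2)$. We take
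$\eta\le\zeta$. A \emph{plan} is a vector with coordinates in
$[0,2]\cap\zeta\mathbb Z$ that is within $2\zeta$ of $\cP$ in $\|\cdot\|_\infty$.
A constant number of linear programs finds all plans.

\paragraph{Prices.}
For a price vector $\lambda=(\lambda_h,\lambda_{hA})$, define $G_h=0$ on closed
features and, at an open state $u$ of feature $i$,
\begin{equation}\label{eq:bellman}
 G_h(u)=\max\Big\{\sum_{h':\,h'^-=h}G_{h'}(u),\ \
 \sum_A\lambda_{hA}P_u(A\mid A_h),\ \
 \lambda_hc_i+\max_y\sum_zE_u(z\mid y)G_h(u+e_{yz})\Big\}.
\end{equation}
An empty sum is zero, and $y$ ranges over the permitted purchases. Then $G_h(u)$
is the largest priced load of one feature started at $(h,u)$. In particular,
$\sigma(\lambda)=\max_{a\in\cP}\langle\lambda,a\rangle$ is the sum of
$G_{\rm root}$ over the unsampled states. From a state quiet for $A_h$, every
coordinate of a single feature's load is at most $\eta$. Hence
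\begin{equation}\label{eq:small}
 0\le G_h(u)\le\eta\qquad\text{if $\|\lambda\|_1\le1$ and $u$ is quiet for $A_h$.}
\end{equation}

\paragraph{Controllers.}
A \emph{controller} walks down $\cT$. At node $h$ it learns which sets $A$ had at
least one arrival. Depending deterministically on what it has learned so far, it
stops, or moves to a child $(A,0)$, or buys a representative in some class and
moves to $(A_h,z)$ on outcome $z$. There is a constant number of controllers. The
alive set is the intersection of $A_0$ with all sets that have arrived, and the
controller may enter only nodes whose label contains it. When the controller stops,
the expensive features are closed.

In the \emph{Poisson game} for a vector $a$, the numbers of arrivals are
independent Poisson variables with means $x_{hA}$. The \emph{planned spending} of
a play is the sum of $w_h$ over visited nodes plus the cost of its expensive
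purchases.

\subsection{From a quiet policy to a plan}

\begin{theorem}\label{thm:plan}
If the constant $\eta$ is small enough, then for every quiet policy of score $v$
there are a plan and a controller whose Poisson game has score at most
$v+O(\eps)$, and planned spending at most $1+3\eps$ on every play.
\end{theorem}

\begin{proof}
Fix the internal randomness of the policy, other than its closing coins, so that
its score is at most $v$. We sample a whole tree of its possible runs, and show
that the realized load of this tree is usually close to $\cP$.

\paragraph{Clocks.}
Divide a run into \emph{epochs}, each ended by an operation that removes a mark,
by an expensive purchase, or by stopping. There are at most $d+D+1$ epochs.
Consider one with alive set $A^*$. Its \emph{silent run} follows the policy with
every operation conditioned on removing no mark, until the policy makes an
expensive purchase or stops. For $A\subsetneq A^*$, let $p_t(A)$ be the
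probability, before conditioning, that operation $t$ leaves $A$. It is known before
the operation. Put $p_t=\sum_Ap_t(A)\le\eta$ and
\[
 x_t(A)=p_t(A)\,\frac{-\log(1-p_t)}{p_t}\in\big[p_t(A),(1+\eta)p_t(A)\big],
\]
with $x_t(A)=0$ if $p_t=0$. Let the clock $X_A$ start at zero and grow linearly
by $x_t(A)$ during the time interval $[t-1,t]$. Give the clocks independent
exponential thresholds $\xi_A$ of mean one. End the epoch when some $X_A$ first
reaches $\xi_A$, and redraw the operation then in progress conditionally on leaving
$A$. If no clock reaches its threshold, complete the silent run. Given that
operation $t$ is reached, it leaves $A$ with probability exactly $p_t(A)$. This
procedure therefore reproduces the law of the epoch.

\paragraph{Checkpoints.}
Draw independent offsets $o_A$ uniformly from $(0,\gamma]$. The
\emph{$A$-checkpoints} are the times at which $X_A$ first reaches the levels
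$o_A+j\gamma$, $0\le j<m_1$. Almost surely no two checkpoints coincide. In the
\emph{rounded process}, each $\xi_A$ is rounded up to the next level, or to
infinity if there is none. If a clock reaches its last level without ending the
epoch, the rounded process stops there.

On $[\gamma,m_1\gamma]$ a rounded threshold has density
$e^{-x}(e^\gamma-1)/\gamma\ge e^{-x}$. It can thus be coupled to equal an
exponential variable with probability at least $1-2\gamma$. Using fresh offsets and
thresholds in every epoch, the rounded process has score at most
$v+(d+D+1)2^{d+1}\gamma=v+\eps/2$.

\paragraph{The sampled tree.}
Sample the offsets and the silent run of the first epoch, up to the first time a
clock reaches its last level. Cut the run into blocks: a checkpoint in $(t-1,t]$
makes a cut just before operation $t$. Several cuts at the same place create empty
blocks. The first block is assigned to the root of $\cT$, and each later block to
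the child $(A^*,0)$ of the one before. At every $A$-checkpoint also start a branch
at the child $(A,0)$. In this branch, operation $t$ is redrawn conditionally on
leaving $A$, and a new epoch begins. If the silent run ends with an expensive
purchase, start a new epoch at the child $(A^*,z)$ for every possible outcome $z$.
Continue recursively with independent randomness. The height $H$ suffices.

Define $\hat a$ as follows. At a used node, $\hat w_h$ is the realized cost of the
operations in its block and $\hat x_{hA}$ is the sum of their $x_t(A)$. At unused
nodes all coordinates are zero. Let $x^\circ_{hA}\le\gamma$ be the growth of $X_A$
between the exact times of the checkpoints, or ends of the silent run, that delimit
the block. Then $|\hat x_{hA}-x^\circ_{hA}|\le2\eta$. In particular,
$\hat x_{hA}\le1$ and $\hat w_h\le2$.

\paragraph{Its controller.}
The sampled tree defines a controller. At an $A$-checkpoint, take the branch
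$(A,0)$ if there has been an $A$-arrival in the current epoch. Otherwise follow
the silent run, buying or stopping where it does. Each path consists of steps from
a possible run of the quiet policy, so its planned spending under $\hat a$ is at
most $1+3\eps$.

Play the Poisson game with means $x^\circ$. Generate the $A$-arrivals of an epoch
from a unit-rate Poisson process on the clock $X_A$, with first point $\xi_A$.
Averaged over the sampled tree, the controller then follows the rounded process
exactly. The final alive sets agree unless some epoch contains an arrival other
than the one the controller acts on. There are two ways for this to happen.
\begin{itemize}
\item There are two $A$-arrivals. The second point is then within $\gamma$ of the
first, which has probability at most $\gamma$.
\item The epoch ends for another reason between the first $A$-arrival and the next
$A$-checkpoint. Let $t^*$ be the time at which it would end if $A$-arrivals were
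ignored. Then $X_A(t^*)$ is independent of $\xi_A$, and the event requires
$X_A(t^*)-\gamma<\xi_A\le X_A(t^*)$. This too has probability at most $\gamma$.
\end{itemize}
Summing over sets and epochs, the Poisson game with means $x^\circ$ has score at
most $v+\eps$ on average over the sampled tree.

\paragraph{One price vector.}
Fix $\lambda$ with $\|\lambda\|_1\le1$. For a used node $h$, let $\Sigma_h$ and
$\Sigma'_h$ be the sums of $G_h$ over the cheap features at the start and end of
its block. A child starts from the states in which its parent ends, except that one
feature may have closed. So \eqref{eq:bellman} and $G\ge0$ give
\begin{equation}\label{eq:split}
 \sum_{\text{used children }h'}\Sigma_{h'}\le\Sigma'_h.
\end{equation}
Let operation $t$ of the block cost $c^{(t)}$ and change the value of $G_h$ on its
feature from $g_t$ to $g'_t$. Both lie in $[0,\eta]$ by \eqref{eq:small}. Before
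conditioning on silence, \eqref{eq:bellman} gives
\[
 g_t\ge\E[\lambda_hc^{(t)}+g'_t]+\sum_A\lambda_{hA}p_t(A).
\]
Since $|\lambda_hc^{(t)}+g'_t|\le2\eta$, conditioning changes the expectation by at
most $4\eta p_t$. Replacing $p_t(A)$ by $x_t(A)$ changes the sum by at most
$\eta p_t$. Therefore, in the silent run,
\[
 \E[g'_t+r_t\mid\text{past}]\le g_t,\qquad\text{where}\quad
 r_t=\lambda_hc^{(t)}+\sum_A\lambda_{hA}x_t(A)-5\eta p_t.
\]
Here $|r_t|\le c^{(t)}+3p_t\le4\eta$, and $\sum_t|r_t|=O(2^d)$ over the block.

Put $\alpha=\eta^{-1/2}$. Given the offsets, membership of an operation in the block
is decided before it is performed. Hence the partial products of
\[
 Z_h=\prod_{t\text{ in the block}}\frac{1+\alpha(g'_t+r_t)}{1+\alpha g_t}
\]
form a nonnegative supermartingale, and $\log Z_h\le\eta^{-1/4}$ except with
probability $\exp(-\eta^{-1/4})$. On $|x|\le5\eta$, the derivative of
$\log(1+\alpha x)$ is within $10\alpha\sqrt\eta$ of $\alpha$. Thus
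\[
 \log(1+\alpha(g'_t+r_t))\ge\log(1+\alpha g'_t)+\alpha r_t-10\alpha\sqrt\eta\,|r_t|.
\]
The terms $\log(1+\alpha g'_t)-\log(1+\alpha g_t)$ telescope feature by feature.
Also $(1-\sqrt\eta)\alpha g\le\log(1+\alpha g)\le\alpha g$ for $0\le g\le\eta$.
Outside the exceptional event, dividing by $\alpha$ yields
\[
 \lambda_h\hat w_h+\sum_A\lambda_{hA}\hat x_{hA}+(1-\sqrt\eta)\Sigma'_h
 \le\Sigma_h+O(2^d\eta^{1/4}).
\]
Multiply by $(1-\sqrt\eta)^{|h|}$, sum over used nodes, and use \eqref{eq:split}
and $\Sigma_{\rm root}=\sigma(\lambda)$. With probability at least
$1-\Gamma\exp(-\eta^{-1/4})$,
\begin{equation}\label{eq:price}
 \langle\lambda,\hat a\rangle
 \le\sigma(\lambda)+O(2^d\Gamma\eta^{1/4})+2H\sqrt\eta
 \le\sigma(\lambda)+\zeta,
\end{equation}
where the last step holds for small $\eta$.

\paragraph{All price vectors.}
Round $\hat a$ down to a grid point $\bar a$ of mesh $\zeta$. For each grid point
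$a'$ that is not a plan, separation gives a fixed $\lambda$ with $\|\lambda\|_1=1$
and $\langle\lambda,a'\rangle>\sigma(\lambda)+2\zeta$. If $\bar a=a'$, then
\eqref{eq:price} fails for this $\lambda$. There are at most $(1+2/\zeta)^\Gamma$
grid points, a number that does not depend on $\eta$. For small $\eta$, therefore,
$\bar a$ is a plan with probability at least $1-\eps$.

Choose a sampled tree for which $\bar a$ is a plan and the score with means
$x^\circ$ is at most $(v+\eps)/(1-\eps)$. Passing from $x^\circ$ to $\bar a$ changes
each mean by at most $3\zeta$, and the score by at most $3\zeta\Gamma\le\eps$.
Rounding down does not increase the planned spending.
\end{proof}

\subsection{From a plan to a policy}

To \emph{execute} a plan and a controller, take local strategies whose load is
within $2\zeta$ of the plan. At the current node, run the strategy of every open
cheap feature for that node. Report the arrivals to the controller and follow its
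move.

\begin{proposition}\label{prop:execute}
Suppose the planned spending is at most $1+3\eps$ on every play. Then the score of
the execution is within $\eps$ of the score of the Poisson game, and the execution
spends at most $1+5\eps$ with probability at least $1-\eps$.
\end{proposition}
\begin{proof}
Prescribe the path to a node $h$. Along it the features act independently. Feature
$i$ makes at most one arrival, and does so with probability $\rho_i\le\eta$ because
it starts quiet. Also $\sum_i\rho_i\le3\Gamma$. Replace its number of arrivals by a
Poisson variable of mean $\rho_i$, giving each arrival an independent node and set
with the original conditional law. This changes the law by at most $\rho_i^2$ in
total variation, as in \citet{lecam1960}. Hence the arrival counts along the path
are within $3\eta\Gamma+2\zeta\Gamma\le5\zeta\Gamma$ of those in the Poisson game.

In either process, the probability of a transcript of the controller is the
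probability of its arrivals along the prescribed path times the probability of its
expensive outcomes. Summing over the node at which the controller stops, the two
laws of the transcript differ by at most $5\zeta\Gamma^2\le\eps$. Every visited label
contains the alive set, so the transcript determines the alive set as well as the
expensive states. This proves the first assertion.

Along a prescribed path that the controller can take, the cheap spending is a sum of
independent variables in $[0,\tau]$. Its mean is at most $\eps$ above the planned
amount, and so is at most $2$. By Chebyshev's inequality it exceeds its mean by
$\eps$ with probability at most $2\tau/\eps^2$. Sum over paths and take
$\tau\le\eps^3/(2\Gamma)$.
\end{proof}

\section{The approximation scheme}
\label{sec:scheme}

\begin{theorem}\label{thm:main}
Fix $K$ and $q$. There are a computable function $F$ and a randomized learner with
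the following properties, for every $\eps>0$ and every instance of size $N$.
Training and classification take time $F(\eps)N^{O(1)}$, the classifier reads at
most $L$ features, and its expected loss is at most $\OPT+\eps$. The learner always
spends at most $(1+\eps)B$. If all costs are equal, or if $\max_ic_i\le B/F(\eps)$,
it always spends at most $B$.
\end{theorem}
\begin{proof}
Let $B=1$. We obtain loss $\OPT+O(\sqrt{\eps\log K})$ and spending $1+6\eps$, or $1$
in the last two cases. Replacing $\eps$ by a smaller constant then proves the theorem.

\paragraph{Separated costs.}
First suppose that every feature is cheap or expensive for some $D$. Run the opening
phase, and output any classifier if it is abandoned. Otherwise form one candidate
policy for each plan and each controller. A candidate executes the pair, and stops
before any purchase that would take the total spending above $1+6\eps$, or the
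spending on one feature above $1$. It outputs the classifier of
Proposition~\ref{prop:summary} for the closed features.

By Proposition~\ref{prop:quiet}, Theorem~\ref{thm:plan} and
Proposition~\ref{prop:execute}, some choice of a candidate for each outcome of the
opening phase has overall score at most $\OPT+O(\eps)$. By Lemma~\ref{lem:marks} and
Proposition~\ref{prop:summary}, its expected loss satisfies the same bound. The loss
of a candidate can be sampled without any purchase: simulate its training, and draw a
test example from the resulting experiments. There is a constant number of
candidates, so a constant number of samples estimates all their losses within $\eps$
with probability $1-\eps$. Run the candidate with the lowest estimate.

\paragraph{Arbitrary costs.}
Let $D_1=1$ and $D_{j+1}=\lceil1/c_*(D_j)\rceil$. Choose $j$ uniformly from
$\{1,\ldots,\lceil1/\beta\rceil\}$ and delete all features with
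$1/D_{j+1}<c_i\le1/D_j$. These intervals are disjoint, so each feature is deleted
with probability at most $\beta$. An optimal policy can be run with the deleted
features simulated, and the law of its run does not depend on $j$. By
Lemma~\ref{lem:delete}(a), the optimum rises by at most $\eps$ in expectation. The
remaining costs are separated for $D=D_j$.

\paragraph{Small costs.}
If $\max_ic_i\le c_*(1)$, take $D=1$, so that all features are cheap. Put each feature
in a set $\cZ$ independently with probability $7\eps$. Run the learner for separated
costs, simulating all purchases of features in $\cZ$, and omit these features when
computing the final classifier. The run is independent of $\cZ$, and spends at most
$\tau$ on each feature. Given the run, the real spending has mean at most
$(1-7\eps)(1+6\eps)\le1-\eps$ and variance at most $2\tau$. Stop before any purchase
that would take it above $1$; this has probability at most $2\tau/\eps^2\le\eps$.
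By Lemma~\ref{lem:delete}(a), omitting $\cZ$ costs at most $\sqrt{7\eps\log K}$.

\paragraph{Equal costs.}
If the common cost is at most $c_*(1)$, use the previous case. Otherwise all features
are expensive for $D=D_2$. By Lemmas~\ref{lem:marks} and~\ref{lem:reps}, some policy
that buys only representatives and spends at most $1$ has $\E\Psi\le\OPT+O(\eps)$.
There is a constant number of deterministic policies of this kind. Choose among them
by simulation as above.
\end{proof}

\citet{guha2026} bounds the gain from further evaluation by an LP dual, which may be
loose. For classification the gain can be estimated from both sides.

\begin{corollary}[When to stop training]\label{cor:stop}
Fix $K$ and $q$, and let costs be equal. At any history, the largest reduction in
expected loss obtainable with the remaining budget can be estimated within $\eps$,
with probability $1-\rho$, in time $F(\eps/4)N^{O(1)}\eps^{-2}\log(2/\rho)$ and with
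no purchases.
\end{corollary}
\begin{proof}
The posteriors form a new instance. Apply Theorem~\ref{thm:main} with accuracy
$\eps/4$, once with the remaining budget and once with budget zero. Both learners are
feasible, so each has expected loss within $\eps/4$ of its optimum. Estimate the two
losses within $\eps/4$ by simulation, and subtract.
\end{proof}

\section{Model boundaries}
\label{sec:limits}

\begin{proposition}\label{prop:hard}
Let $K$ be part of the input, with binary features, unit costs, $L=n$ and zero-one
loss. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner with budget $B$ has
expected loss at most $\OPT+\eps$ on all instances, for any constant $\eps<1/(2e)$.
\end{proposition}
\begin{proof}
For every $\rho>0$, it is NP-hard to distinguish set systems in which $k$ sets cover
all elements from those in which any $k$ sets leave at least a $1/e-\rho$ fraction
uncovered \citep{feige1998}. Take $B=k$ and equally likely classes $(j,b)$, for
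elements $j$ and bits $b$. Known features spell $j$ in binary. Each set $S_i$ has a
feature with a hidden fair bit $\sigma_i$. In class $(j,b)$ this feature equals
$\sigma_i\oplus b$ if $j\in S_i$, and is a fresh fair bit otherwise. It has only three
posterior states, and the input lists these. One purchase can reveal $\sigma_i$,
whereas a feature that is never bought is uninformative. So $\OPT=0$ if there is a
cover, and the conditional error of any learner is at least half the fraction of
elements left uncovered by the sets it buys. Take $\rho<1/e-2\eps$ and run the
supposed learner on simulated data. If there is a cover, then by Markov's inequality
it buys, with constant probability, at most $k$ sets that leave less than a
$1/e-\rho$ fraction uncovered. In the other case it never does.
\end{proof}

We do not know whether the factor $1+\eps$ on the budget can be removed for arbitrary
costs. Our argument creates slack by dropping a random set of cheap features, and this
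does not suffice when a few expensive purchases use almost the whole budget.

\subsubsection*{AI Use Statement}
This paper, including its proofs, was produced by a generative AI system.

\end{document}
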